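# Are artificial local solutions of the MPCC reformulation of a bilevel program exceptional?

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing a convex lower level problem by its Karush–Kuhn–Tucker conditions gives a mathematical program with complementarity constraints (MPCC). This MPCC can have artificial local solutions, which do not solve the bilevel problem locally. We determine the lower level constraints for which these disappear under almost every perturbation of the right-hand sides and of the linear terms of both objectives. The data are $C^\infty$ and the lower level constraints are real analytic. Let $\delta$ be the maximal rank of their Jacobian minus the maximal rank of their Jacobian in the follower's variables. If $\delta=0$, almost every perturbed problem has no artificial local solution. If $\delta>0$, there are convex quadratic objectives for which at least $2^\delta-1$ of them persist on an open set of perturbations. In both cases, for almost every perturbation, the constant rank constraint qualification holds at all local solutions of the MPCC. Examples show that the result for $\delta=0$ needs analyticity and each of the three kinds of perturbation, and that it does not extend to B-stationary points.

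**Keywords** Bilevel programming · Mathematical programs with complementarity constraints · Artificial local solutions · Genericity · Constraint qualifications

**Mathematics Subject Classification** 90C30 · 90C31 · 90C33

## 1 Introduction

In a bilevel program a leader chooses $x\in\mathbb R^n$ and a follower answers with a solution $y\in\mathbb R^m$ of a problem depending on $x$. Write $z=(x,y)$. To tell robust effects from accidental ones, we consider a family of such programs indexed by $\theta=(a,b,c,d)$. The follower's solution set is

$$\Psi(x):=\operatorname*{Argmin}_y\{f(x,y)+c^\top y:\ g(x,y)\le b\},\tag{1.1}$$

and the optimistic bilevel problem is

$$\min_z\{F(z)+a^\top z:\ G(z)\le d,\ y\in\Psi(x)\}.\tag{1.2}$$

Here $n,m\ge1$, $g$ has $p$ components and $G$ has $q\ge0$ components. Throughout, all functions are $C^\infty$ on $\mathbb R^{n+m}$, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for every $x$. Gradients are row vectors. Put

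$$M(z):=\nabla_yg(z),\quad \ell(z,u):=\nabla_yf(z)^\top+M(z)^\top u,\quad h:=(g,G),\quad\beta:=(b,d).$$

The Karush–Kuhn–Tucker (KKT) reformulation is the MPCC

$$\min_{z,u}\{F(z)+a^\top z:\ h(z)\le\beta,\ \ell(z,u)+c=0,\ u\ge0,\ u^\top(g(z)-b)=0\}.\tag{1.3}$$

By convexity, $z$ is feasible for (1.2) whenever $(z,u)$ is feasible for (1.3). A local solution $(z,u)$ of (1.3) is *artificial* if $z$ is not a local solution of (1.2). When counting solutions we identify those with the same $z$.

Dempe and Dutta [4] showed that artificial local solutions occur even under Slater's condition. They proved, under that condition, that $z$ is locally optimal if $(z,u)$ is locally optimal for every multiplier $u$. Vertex multipliers suffice if the constant rank constraint qualification (CRCQ) also holds. In their last section they observe that their examples would be exceptional if the lower level linear independence constraint qualification (LICQ) were generic at solutions, and they give an example in which it is not. This leaves open for which lower level problems the equivalence is generic.

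Later work found artificial solutions in duality-based reformulations too [5]. They can be excluded by inner semicontinuity of the multiplier map or openness of the projection $(z,u)\mapsto z$, see [3,9]. These properties can fail for all small perturbations even in the cases where we prove generic equivalence (Example 5.2).

On the side of genericity, Scholtes and Stöhr [12] treat the LICQ of the MPCC, and Jongen and Shikhman [8] describe generic bilevel feasible sets in low dimensions. Jiang et al. [7] obtain lower level regularity for almost every $x$ after a random perturbation, but the remaining null set may contain the solutions. The closest work is that of Allende and Still [1], who analyse local solutions of the KKT and Fritz John approaches when all problem functions, including the constraints, are generic. We claim no priority for the special case of generic constraints with $p\le m$.

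In our main results $g$ is *fixed*. It may therefore contain bounds, sparsity or repeated coefficients, which a generic perturbation of $g$ would destroy. Only $\theta$ varies, as in the work of Spingarn and Rockafellar [13] on nonlinear programs. For analytic $g$ the answer depends only on the *rank defect*

$$\delta(g):=\max_z\operatorname{rank}\nabla g(z)-\max_z\operatorname{rank}\nabla_yg(z).\tag{1.4}$$

If $\delta(g)=0$, then for all objectives and almost every $\theta$ no local solution is artificial. For every analytic $g$ with $\delta(g)>0$, suitable quadratic objectives produce at least $2^{\delta(g)}-1$ artificial local solutions for an open set of $\theta$. In [4], the lower level constraints of Example 3.1 have defect zero, and those of Examples 3.4 and 4.1 have defect one. "Almost every" refers to Lebesgue measure, and the exceptional set depends on the data.

Section 2 shows that for analytic data there is no such obstruction for global solutions. Section 3 proves that the CRCQ, unlike the LICQ, is generic at local solutions. Section 4 contains the rank criterion, the lower bound and an exact worst-case count for a class of affine constraints. Stationary points are treated in Sect. 5.

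## 2 Global optimal solutions

Theorem 2.3 of [4] assumes Slater's condition for all admissible $x$, and Example 2.4 of [4] shows that it can fail otherwise. For analytic data this failure is exceptional.

**Theorem 2.1** *Let $f,g,G$ be analytic. For almost every $(\beta,c)$, the projection of the feasible set of (1.3) is dense in the feasible set of (1.2). In that case the two infima agree, and every global solution of (1.3) yields a global solution of (1.2).*

*Proof* For an open ball $U\subset\mathbb R^{n+m}$ with rational centre and radius, let $A_U$ be the set of $(\beta,c)$ for which (1.3) has a feasible point with $z\in U$. Since $U$ is bounded and $u$ enters polynomially, $A_U$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. For a nonempty definable set $A$ one has $\dim(\operatorname{cl}A\setminus A)<\dim A$, see [6]. Hence almost every $(\beta,c)$ lies in none of the sets $\operatorname{cl}A_U\setminus A_U$.

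Fix such a parameter, and let $\bar z\in U$ be feasible for (1.2). We use the penalty argument known from sequential optimality conditions [2]. Let $y^k$ minimize

$$f(\bar x,y)+c^\top y+\tfrac12\|y-\bar y\|^2+\tfrac k2\|(g(\bar x,y)-b)_+\|^2 .$$

The minimum is at most $f(\bar x,\bar y)+c^\top\bar y$. As $f(\bar x,\cdot)$ has an affine minorant, the sequence is bounded and its accumulation points are feasible for (1.1). Optimality of $\bar y$ then forces $y^k\to\bar y$. Put

$$z^k=(\bar x,y^k),\quad u^k=k(g(z^k)-b)_+,\quad\beta^k=\max\{\beta,h(z^k)\},\quad c^k=c+y^k-\bar y.$$

Then $(z^k,u^k)$ is feasible for (1.3) with parameter $(\beta^k,c^k)\to(\beta,c)$. So $(\beta,c)$ lies in $\operatorname{cl}A_U$, and hence in $A_U$. This proves density. The other assertions follow from the continuity of $F$. □

## 3 Regularity

Recall that the CRCQ holds at $z$ if every subfamily of the active rows of $M$ has constant rank near $z$. The LICQ holds if the active rows of $M(z)$ are linearly independent.

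We need a form of Sard's theorem [11] for zero sets which need not be manifolds. The idea of covering such sets by manifolds goes back to Morse [10].

**Lemma 3.1** *Let $E(w,\theta)$ be a $C^\infty$ map between Euclidean spaces. For almost every $\theta$, every solution of $E(w,\theta)=0$ satisfies $\operatorname{range}\nabla_\theta E\subseteq\operatorname{range}\nabla_wE$.*

*Proof* Let $Z=E^{-1}(0)$. For $\zeta\in Z$, let $k(\zeta)$ be the least dimension of a $C^\infty$ submanifold $\mathcal S$ containing $Z\cap U$ for some open $U\ni\zeta$. For such a minimal $\mathcal S$, the tangent space at $\zeta$ lies in $\ker\nabla E(\zeta)$. Otherwise some component of $E$ would cut out a smaller submanifold containing $Z$ near $\zeta$.

For each $k$, countably many of these pairs $(U,\mathcal S)$ with $\dim\mathcal S=k$ cover $\{\zeta\in Z:k(\zeta)=k\}$. Each $\mathcal S$ is minimal at all points of this set lying in $U$. By Sard's theorem, almost every $\theta$ is a regular value of the projection $(w,\theta)\mapsto\theta$ on all these manifolds. For such $\theta$, at any solution, every direction $\theta'$ extends to a vector $(w',\theta')\in\ker\nabla E$. □

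Let $I\subseteq\{1,\dots,p+q\}$ and $J\subseteq I\cap\{1,\dots,p\}$. We identify $\mathbb R^J$ with the vectors of $\mathbb R^p$ supported in $J$. Consider

$$\min\{F(z)+a^\top z:\ h_I(z)=\beta_I,\ \ell(z,u)+c=0,\ u\in\mathbb R^J\}.\tag{3.1}$$

Its Lagrangian, with $w=(z,u,\mu,\eta)$, is

$$\mathcal L(w)=F(z)+a^\top z+\mu^\top(h_I(z)-\beta_I)+\eta^\top(\ell(z,u)+c).$$

The equation $\nabla_w\mathcal L=0$ consists of $M_J(z)\eta=0$ and

$$a=-\nabla F(z)^\top-\nabla h_I(z)^\top\mu-\nabla_z\ell(z,u)^\top\eta,\qquad\beta_I=h_I(z),\qquad c=-\ell(z,u).\tag{3.2}$$

For almost every $\theta$, the following hold for all $I,J$.

**(R1)** The constraint Jacobian of (3.1) has full row rank at every feasible point.

**(R2)** At every zero of $\nabla_w\mathcal L$, all vectors in $\ker\nabla^2_{ww}\mathcal L$ have the form $(0,v,0,0)$.

For (R1), apply Lemma 3.1 to the constraints of (3.1). For (R2), apply it to $\nabla_w\mathcal L$. By (3.2), the range of the symmetric matrix $\nabla^2_{ww}\mathcal L$ then contains all vectors whose $u$-block is zero, and the kernel is orthogonal to the range.

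To a feasible point $(z,u)$ of (1.3) we attach $I=\{i:h_i(z)=\beta_i\}$ and $J=\{i:u_i>0\}$. We call the point *critical* if $\nabla_w\mathcal L=0$ for some $(\mu,\eta)$. We call it *second order critical* if, in addition, the Hessian of $\mathcal L$ in $(z,u)$ is positive semidefinite on the kernel of the constraint Jacobian of (3.1). Near $(z,u)$, feasible points of (3.1) are feasible for (1.3). Hence, under (R1), every local solution of (1.3) is second order critical.

**Lemma 3.2** *Let $N\subset\mathbb R^{n+m}$ be a null set. For almost every $\theta$ and all $I,J$, there is no zero of $\nabla_w\mathcal L$ such that $z\in N$ and the rows $M_i(z)$ with $u_i\ne0$ are linearly independent.*

*Proof* Take such a zero and let $K=\{i:u_i\neq0\}$. Choose a set $Q$ of $|K|$ columns with $M_{K,Q}(z)$ nonsingular. From $M_K(z)\eta=0$ we get

$$\eta_Q=-M_{K,Q}(z)^{-1}M_{K,Q^c}(z)\,\eta_{Q^c}.$$

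Substitution in (3.2) gives $(a,\beta_I,c)=\Phi(z,u_K,\mu,\eta_{Q^c})$. The map $\Phi$ is smooth on an open set and depends only on the data and on $I,K,Q$. Its domain and its target both have dimension $(n+m)+|I|+m$. It therefore maps the null set $\{z\in N\}$ to a null set. There are finitely many triples $(I,K,Q)$. □

**Theorem 3.3** *Let $g$ be analytic. For almost every $\theta$, the following hold at every local solution $(z,u)$ of (1.3), and at every second order critical point:*

1. *the lower level problem satisfies the CRCQ at $z$;*
2. *the space of linear dependences among the active rows of $M(z)$ has dimension at most $\delta(g)$.*

*Proof* Let $N$ be the union of the zero sets of those minors of $\nabla g$ which do not vanish identically. By analyticity, $N$ is a closed null set. Outside $N$, every submatrix of $\nabla g$ has its maximal rank. Choose $\theta$ satisfying (R1), (R2) and Lemma 3.2, and let $(z,u)$ be second order critical with multipliers $(\mu,\eta)$. We show that $z\notin N$.

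Let $H$ be the Hessian of $\mathcal L$ in $(z,u)$ and let $\mathcal A$ be the constraint Jacobian of (3.1), so that

$$\nabla^2_{ww}\mathcal L=\begin{pmatrix}H&\mathcal A^\top\\ \mathcal A&0\end{pmatrix}.$$

Take $v\in\mathbb R^J$ with $M(z)^\top v=0$ and put $\xi=(0,v)$. Then $\mathcal A\xi=0$. Also $\xi^\top H\xi=0$, since $\mathcal L$ is affine in $u$. As $H$ is semidefinite on $\ker\mathcal A$, the vector $H\xi$ is orthogonal to $\ker\mathcal A$. Thus $H\xi+\mathcal A^\top\sigma=0$ for some $\sigma$, that is, $(\xi,\sigma)\in\ker\nabla^2_{ww}\mathcal L$. By (R2), $\sigma=0$. Since $\nabla_w\mathcal L$ is affine in $u$, it follows that

$$\nabla_w\mathcal L(z,u+v,\mu,\eta)=0\qquad\text{for all }v\in\mathbb R^J\text{ with }M(z)^\top v=0.$$

We can choose $v$ so that $u+v$ is supported on linearly independent rows of $M(z)$. Lemma 3.2, which imposes no sign conditions, now gives $z\notin N$. This proves assertion 1.

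Let $V$ and $W\subseteq V$ be the left kernels of $M(z)$ and $\nabla g(z)$. Since $z\notin N$, we have $\dim V-\dim W=\delta(g)$. By (R1), the active rows of $\nabla g(z)$ are independent. So the vectors of $V$ supported on the active set form a subspace meeting $W$ only in $0$. This proves assertion 2. □

In particular, for analytic $g$ and almost every $\theta$, the vertex test in Corollary 3.3 of [4] is valid without assuming the CRCQ.

## 4 Local optimal solutions

The next lemma is essentially a case of Theorem 3.2 in [4]. We include the argument because $G$ may depend on $y$.

**Lemma 4.1** *A local solution $(\bar z,\bar u)$ of (1.3) is not artificial if $\bar u$ is the only lower level multiplier at $\bar z$.*

*Proof* By uniqueness, no nonzero $v\ge0$ supported on the active set satisfies $M(\bar z)^\top v=0$. Gordan's theorem then yields a Slater point at $\bar x$, and hence at all nearby $x$. Let $z^k\to\bar z$ be feasible for (1.2). Multipliers $u^k$ exist for large $k$. They are bounded, since otherwise a limit of $u^k/\|u^k\|$ would be a vector $v$ as above. Thus $u^k\to\bar u$, and eventually the objective value at $z^k$ is not smaller than that at $\bar z$. □

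**Theorem 4.2** *Let $g$ be analytic with $\delta(g)=0$. For almost every $\theta$, the lower level LICQ holds at every local solution of (1.3), and none of these solutions is artificial.*

*Proof* Combine assertion 2 of Theorem 3.3 with Lemma 4.1. □

The rank condition cannot be relaxed for any analytic $g$.

**Theorem 4.3** *Let $g$ be analytic with $\delta:=\delta(g)>0$, and let $q=0$. There are strongly convex quadratic functions $f=f(y)$ and $F=F(x)$ and a nonempty open set of parameters $\theta$ for which (1.3) has at least $2^\delta-1$ artificial local solutions.*

*Proof* *Step 1: the follower.* By analyticity, both maxima in (1.4) are attained at a common point $\bar z$. Choose $R$ such that the rows of $M_R(\bar z)$ form a basis of the row space of $M(\bar z)$. Choose $D$ disjoint from $R$, with $|D|=\delta$, such that $\nabla g_{R\cup D}(\bar z)$ has independent rows. By maximality of the rank, the rows of $M_R(z)$ form a basis of the row space of $M(z)$ for all $z$ near $\bar z$.

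Let $e$ denote a vector of ones and put

$$f(y)=\tfrac12\|y-\bar y-M_R(\bar z)^\top e\|^2 .$$

Define $\bar\theta$ by $a=0$, $c=0$, $b_i=g_i(\bar z)$ for $i\in R\cup D$, and $b_i=g_i(\bar z)+1$ otherwise. We work near $(\bar z,\bar\theta)$, where the constraints outside $R\cup D$ are inactive. The system

$$\nabla f(y)^\top+c+M_R(z)^\top\lambda=0,\qquad g_R(z)=b_R\tag{4.1}$$

holds at $(\bar z,\bar\theta)$ with $\lambda=e$. Its Jacobian in $(y,\lambda)$ is nonsingular there, because $\nabla^2f+\sum_{i\in R}\nabla^2_{yy}g_i$ is positive definite and $M_R$ has independent rows. So it has a locally unique smooth solution $\hat y(x,\theta)$, $\hat\lambda(x,\theta)>0$. The first equation determines $\lambda$ as a continuous function of $(z,c)$. Therefore, for $(z,\theta)$ near $(\bar z,\bar\theta)$, solvability of (4.1) with *any* $\lambda$ implies $y=\hat y(x,\theta)$.

*Step 2: coordinates for the leader.* Put $\gamma(x,\theta)=g_D(x,\hat y(x,\theta))-b_D$. We claim that $\nabla_x\gamma(\bar x,\bar\theta)$ has rank $\delta$. Suppose $v_D^\top\nabla_x\gamma=0$, and extend $v_D$ to $v\in\mathbb R^{R\cup D}$ with $v^\top M(\bar z)=0$. Since $g_R(x,\hat y)$ is constant in $x$,

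$$0=v^\top(\nabla_xg+M\nabla_x\hat y)=v^\top\nabla_xg .$$

Hence $v^\top\nabla g(\bar z)=0$, and so $v=0$.

Complete $\gamma$ by $n-\delta$ linear functions of $x-\bar x$ to local coordinates $s=\chi(x,\theta)$ with $s_D=\gamma$. Let $x(s,\theta)$ be the inverse map, $z(s,\theta)=(x(s,\theta),\hat y(x(s,\theta),\theta))$, and $\Gamma=\nabla_x\chi(\bar x,\bar\theta)$. If $s_D\le0$, then $z(s,\theta)$ is feasible for (1.2), with multiplier $(\hat\lambda,0)$.

*Step 3: the leader.* Write $e_S$ for the indicator vector of a set $S$. Put

$$F(x)=\tfrac12\|\Gamma(x-\bar x)+\varepsilon e_D\|^2,\qquad\varphi(s,\varepsilon,\theta)=F(x(s,\theta))+a^\top z(s,\theta).$$

Since $\Gamma(x(s,\bar\theta)-\bar x)=s+O(\|s\|^2)$, we have

$$\nabla_s\varphi(s,\varepsilon,\bar\theta)^\top=s+\varepsilon e_D+O(\|s\|^2+\varepsilon^2).$$

Let $\emptyset\ne S\subseteq D$. For $(\varepsilon,\theta)$ near $(0,\bar\theta)$, the implicit function theorem gives a local minimizer $s^S(\varepsilon,\theta)$ of $\varphi$ on the subspace $\{s_S=0\}$. It is smooth in $(\varepsilon,\theta)$, and $s^S(\varepsilon,\bar\theta)=-\varepsilon e_{D\setminus S}+O(\varepsilon^2)$. Fix a small $\varepsilon>0$. For all $S$ and all $\theta$ in a neighbourhood of $\bar\theta$,

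$$s^S_i<0\quad(i\in D\setminus S),\qquad\frac{\partial\varphi}{\partial s_i}(s^S,\varepsilon,\theta)>0\quad(i\in S).\tag{4.2}$$

*Step 4: the artificial solutions.* The point $z^S=z(s^S,\theta)$ has active set $R\cup S$, so these $2^\delta-1$ points are distinct. By (4.2), decreasing $s_i$ for some $i\in S$ preserves feasibility for (1.2) and lowers the objective. Thus $z^S$ is not a local solution of (1.2).

Choose $v\in\mathbb R^{R\cup S}$ with $v_S=e$ and $M(z^S)^\top v=0$. For small $t>0$, the vector $u^S=(\hat\lambda,0)+tv$ is a multiplier with support $R\cup S$. Let $(z,u)$ be feasible for (1.3) and close to $(z^S,u^S)$. Then the constraints in $R\cup S$ are active, and $M(z)^\top u$ lies in the range of $M_R(z)^\top$. So (4.1) is solvable, and $z=z(s,\theta)$ for some $s$ near $s^S$ with $s_S=0$. By the choice of $s^S$, the point $(z^S,u^S)$ is a local solution of (1.3). □

The multiplier set at $z^D$ has dimension $\delta$, so the bound in Theorem 3.3 is attained.

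The number $2^\delta-1$ in Theorem 4.3 cannot be increased either. Take $g(x,y)=x\in\mathbb R^\delta$ and objectives of the stated type. Then $y$ is constant on the feasible set. A local solution with active set $I$ minimizes the leader's objective on $\{x_I=b_I\}$, so there is at most one for each $I$. The one with $I=\emptyset$ is not artificial.

**Corollary 4.4** *For analytic $g$ the following are equivalent:*

1. *$\delta(g)=0$;*
2. *for all $F,G,f$ as in Sect. 1 and almost every $\theta$, problem (1.3) has no artificial local solution.*

*For almost every matrix $C\in\mathbb R^{p\times(n+m)}$, the constraint function $g(z)+Cz$ has these properties if and only if $p\le m$.*

*Proof* The equivalence follows from Theorems 4.2 and 4.3. For almost every $C$, the matrix $\nabla g(0)+C$ and its $y$-block have full rank. The defect is then $\min\{p,n+m\}-\min\{p,m\}$. □

The next example shows that Theorem 4.2 needs each of $a$, $b$ and $c$ to vary, and that $g\in C^\infty$ is not enough.

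*Example 4.5* In all three cases $m=p=2$, $q=0$, $g_1=y_1$ and $\delta(g)=0$. We assume $|a_1|<1$, $|c_2|<1$ and $b_1+c_1<2$. At the point $z^*$ we use a multiplier $u^*>0$ with $u^*_1+u^*_2=2-b_1-c_1$. Both constraints are then active at all feasible points of (1.3) near $(z^*,u^*)$.

(i) *Fixed $a=0$.* Let $n=2$ and

$$g_2=y_1+\tfrac12y_2^2-x_1,\qquad f=\tfrac12(y_1-2)^2+\tfrac12(y_2-x_2)^2,\qquad F=y_1+y_2^2 .$$

Take $z^*=(b_1-b_2,c_2,b_1,0)$. Nearby feasible points of (1.3) satisfy $F=b_1+y_2^2\ge F(z^*)$. But the points $z^*-\tau(1,0,1,0)$, $\tau>0$, are feasible for (1.2) and have smaller objective values.

(ii) *Fixed $c=0$.* Let $n=1$ and

$$g_2=y_1+\tfrac12y_2^2-x,\qquad f=\tfrac12(y_1-2)^2+\tfrac12y_2^2,\qquad F=-x .$$

Take $z^*=(b_1-b_2,b_1,0)$. The KKT conditions contain $(1+u_2)y_2=0$, so all nearby feasible points of (1.3) have $z=z^*$. Increasing $x$ with $y$ fixed is feasible for (1.2) and lowers the objective.

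(iii) *Fixed $b$, or nonanalytic $g$.* Keep $f$ and $F$ from (ii). Let $g_2=y_1+\psi(x)y_2-x$, where $\psi\not\equiv0$ and $|\psi'|\le1$. Suppose $x^*=b_1-b_2$ is a zero of $\psi$, and take $z^*=(x^*,b_1,-c_2)$. Nearby feasible points of (1.3) satisfy $\psi(x)y_2=x-x^*$ and $|y_2|<1$. This forces $x=x^*$ and then $z=z^*$. Again, increasing $x$ with $y$ fixed is feasible for (1.2) and lowers the objective.

With $\psi(x)=x$ we obtain an artificial local solution for $b=0$ and an open set of $(a,c)$. With a $C^\infty$ function $\psi$ whose zero set is a Cantor set of positive measure, we obtain one for a set of $\theta$ of positive measure. The CRCQ fails at these points.

Theorem 4.3 applies to every $g$ of positive defect. For affine constraints in general position, the worst case can be found exactly.

**Theorem 4.6** *Let $p>m$ and $q=0$. Let $F$ be strictly convex in $z$, and let $g$ be affine with any $m$ rows of $B=\nabla_yg$ linearly independent. Then, for every $\theta$, problem (1.3) has at most*

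$$\sum_{k=m+1}^p\binom pk\tag{4.3}$$

*artificial local solutions. If $n\ge p$, there is such a problem, with quadratic objectives and Slater's condition at every $x$, which attains (4.3) for all $\theta$ near $0$. Its bilevel problem has at most $\sum_{k=0}^m\binom pk$ local solutions.*

*Proof* Let $(z,u)$ be artificial with active set $I$. By Lemma 4.1 there is a second multiplier $u'$. Moving $u$ slightly towards $u'$ preserves local optimality, so we may assume that the support $J$ of $u$ contains that of $u'-u$. The rows of $B_J$ are then dependent. Hence $|I|\ge|J|>m$ and $\operatorname{rank}B_J=m$. Consequently, every $z'$ near $z$ with $g_I(z')=b_I$ has a multiplier near $u$ with support $J$. So $z$ is the unique minimizer of the leader's objective on the affine space $\{g_I=b_I\}$. This proves the bound.

For attainment let $n=p$; further leader variables can be added to $F$ as squares. Take $B_{ij}=i^{\,j-1}$. Choose $\omega\in\mathbb R^p$, $\omega>0$, such that for $|I|>m$ the vector $\sum_{i\in I}\omega_iB_i$ does not lie in the span of any $m-1$ rows of $B$. This excludes only finitely many proper subspaces. With $\Omega=\operatorname{diag}\omega$, put

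$$g=By-x,\qquad f=\tfrac12\|y\|^2-(e-x)^\top\Omega By,\qquad F=\tfrac12\|x-By-e\|^2+\tfrac12\|y\|^2 .$$

The first column of $B$ is $e$, so Slater's condition always holds.

Let $|I|>m$, and let $z^I(\theta)$ minimize the leader's objective on $\{g_I=b_I\}$. At $\theta=0$ this point is $(e-e_I,0)$, with active set $I$ and multiplier $\Omega e_I$. Since $\operatorname{rank}B_I=m$, for small $\theta$ it still has active set $I$ and a multiplier with support $I$. With this multiplier it is a local solution of (1.3).

By Carathéodory's theorem and the choice of $\omega$, the vector $\sum_{i\in I}\omega_iB_i$ lies in the interior of the cone generated by the rows of $B_K$, for some $K\subset I$ with $|K|=m$. Take $i\in I\setminus K$. For small $\theta$, a small increase of $x_i$ leaves $y$ optimal for the follower, with a multiplier supported on $K$. The leader's objective has derivative close to $-1$ in this direction. So all these local solutions are artificial.

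Finally, the feasible set of (1.2) is the union of the convex sets

$$\{z:\ g(z)\le b,\ g_K(z)=b_K,\ -\nabla_yf(z)^\top-c\in B_K^\top\mathbb R^{|K|}_+\},\qquad|K|\le m .$$

Each of them contains at most one local solution. □

## 5 Stationary solutions

Algorithms for (1.3) usually find stationary points. A feasible point of (1.2) or (1.3) is *B-stationary* if the derivative of the objective is nonnegative on the Bouligand tangent cone of the feasible set. For generic constraints, Corollary 4.4 transfers local optimality when $p\le m$. For B-stationarity we have to allow one constraint fewer.

**Theorem 5.1** *Let $g$ be analytic and $p<m$, and replace $g(z)$ by $g(z)+Cz$. For almost every $C$ and almost every $\theta$, the lower level LICQ holds at every B-stationary point $(z,u)$ of (1.3), and $z$ is B-stationary for (1.2).*

*Proof* Write $M^C$ for the perturbed matrix $M$. Under (R1), B-stationary points are critical. Consider a critical point at which $P=M^C_J(z)$ has rank $r<k:=|J|$. The pairs $(P,\eta)$ with $\operatorname{rank}P=r$ and $P\eta=0$ form a manifold of dimension

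$$km-(k-r)(m-r)+(m-r).$$

The block of $C$ with rows $J$ and the columns of $y$ equals $P-M_J(z)$. By (3.2), $(a,\beta_I,c,C)$ is therefore a smooth function of $(z,u_J,\mu,P,\eta)$ and the other entries of $C$. The dimension of the target exceeds that of the domain by $(k-r)(m-r-1)$. This is positive, since $r<k\le p<m$. So such points occur only for a null set of $(C,\theta)$, and Fubini's theorem applies.

For almost every $C$, the matrix $M^C(0)$ has rank $p$. By analyticity, $N=\{z:\operatorname{rank}M^C(z)<p\}$ is then a null set. By Lemma 3.2, for almost every $\theta$ the remaining critical points have $z\notin N$. This proves the LICQ.

Near such a point, every feasible $z'$ of (1.2) has the multiplier

$$u(z')=-\big(M^C(z')M^C(z')^\top\big)^{-1}M^C(z')\big(\nabla_yf(z')^\top+c\big).$$

This expression is smooth in $z'$. Hence each tangent direction of (1.2) lifts to one of (1.3), and B-stationarity carries over. □

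The theorem is false for $p=m\ge2$, already with two leader variables.

*Example 5.2* Let $n=2$, $p=m\ge2$, $q=0$, and

$$g_i=y_i\quad(i<m),\qquad g_m=y_1+\tfrac12y_m^2-x_1,$$

$$f=\tfrac12\sum_{i<m}(y_i-2)^2+\tfrac12(y_m-x_2)^2,\qquad F=-x_1+x_2-2y_m .$$

Let $\pi=(C,\theta)$ be any sufficiently small perturbation. From now on $g$ and $M$ denote the perturbed data. The defect is zero, and Slater's condition holds for all $x$. We show that (1.3) has a B-stationary point whose $z$-part is not B-stationary for (1.2).

Near $\bar z=0$, $\bar u=(1,2,\dots,2,1)$, all multipliers are positive. The feasible set of (1.3) is therefore given by $g=b$ and $\ell+c=0$. For $\pi=0$ these equations read

$$y_i=0\ \ (i<m),\quad x_1=\tfrac12y_m^2,\quad x_2=(1+u_m)y_m,\quad u_1=2-u_m,\quad u_i=2\ \ (1<i<m).$$

By the implicit function theorem, for small $\pi$ the feasible set is locally a smooth surface with coordinates $(y_m,u_m)$. Let $\varphi_\pi$ be the objective in these coordinates. Then

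$$\varphi_0(y_m,u_m)=-\tfrac12y_m^2+(u_m-1)y_m .$$

Let $\widetilde M$ be $M$ with its last row replaced by $\nabla_yf+c^\top$. Consider the $m+2$ equations

$$g(z)=b,\qquad\det M(z)=0,\qquad\det\widetilde M(z)=0 .$$

For $\pi=0$ the determinants are $y_m$ and $y_m-x_2$, and the Jacobian of the system at $z=0$ is nonsingular. So there is a smooth solution $z^*(\pi)$ near $0$.

At $z^*$, both the last row of $M$ and $\nabla_yf+c^\top$ lie in the span of the first $m-1$ rows, which are independent. Thus every $u_m$ near $1$ extends to a multiplier near $\bar u$. The segment $\{y_m=y_m^*\}$ of the surface therefore projects to the single point $z^*$, and $\partial\varphi_\pi/\partial u_m$ vanishes on it. On this segment, $\partial\varphi_\pi/\partial y_m$ equals $u_m-1$ when $\pi=0$. It consequently has a zero near $u_m=1$ for all small $\pi$. This gives a B-stationary point $(z^*,u^*)$ of (1.3).

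Now let $\hat y(x,\pi)$ solve the lower level problem with the last constraint deleted. Near $(x,\pi)=0$, its constraints are active with multipliers close to $2$, so $\hat y$ is smooth. We have $\hat y(x,0)=(0,\dots,0,x_2)$ and $\hat y(x^*,\pi)=y^*$. Consider the curve $x=x^*+(\tau,0)$, $y=\hat y(x,\pi)$. At $\tau=0$, the derivatives of $g_m$ and of the leader's objective along it are both close to $-1$. So the curve is feasible for (1.2) for small $\tau\ge0$, and $z^*$ is not B-stationary.

In this example the LICQ fails at a feasible point for every small perturbation, and the projection $(z,u)\mapsto z$ is not open at $(z^*,u^*)$. Nevertheless, by Theorem 4.2, almost none of these problems has an artificial local solution. By Theorem 3.3, for each small $C$ and almost every small $\theta$, the point $(z^*,u^*)$ violates the second order necessary condition for (3.1).

## References

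1. Allende, G.B., Still, G.: Solving bilevel programs with the KKT-approach. Math. Program. **138**, 309–332 (2013)
2. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–651 (2011)
3. Benko, M., Mehlitz, P.: On implicit variables in optimization theory. J. Nonsmooth Anal. Optim. **2** (2021)
4. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. **131**, 37–48 (2012)
5. Dempe, S., Mehlitz, P.: Duality-based single-level reformulations of bilevel optimization problems. J. Optim. Theory Appl. **205** (2025)
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
7. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
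8. Jongen, H.Th., Shikhman, V.: Bilevel optimization: on the structure of the feasible set. Math. Program. **136**, 65–89 (2012)
9. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512 (2022)
10. Morse, A.P.: The behavior of a function on its critical set. Ann. Math. **40**, 62–70 (1939)
11. Sard, A.: The measure of the critical values of differentiable maps. Bull. Am. Math. Soc. **48**, 883–890 (1942)
12. Scholtes, S., Stöhr, M.: How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res. **26**, 851–863 (2001)
13. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
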